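# Order-Optimal Coded Caching of Arbitrarily Overlapping and Linearly Correlated Contents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching over a shared link is studied for files that overlap in an arbitrary pattern or, more generally, are arbitrary linear functions of a uniform memoryless source. A layered scheme is proposed, together with a lower bound that holds for all codes. For equal cache capacities, the scheme is shown to match any code within a factor of 8, at the same capacity and for all demand vectors at once, when the rates of that code are averaged over relabelings of the users. This determines, within a factor of 8, the optimal worst-case rate and the optimal average rate under any popularity distribution common to the users. For unequal cache capacities, the worst-case rate is determined within a factor of 10. For overlapping files the placement is uncoded. Finally, for the symmetric overlaps of Yang and Gündüz and equal cache capacities, the optimal worst-case and uniform-average rates under uncoded placement are found exactly for all parameters.

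## I. Introduction

In *coded caching*, a server fills the users' caches before their demands are known, and later satisfies all the demands with one broadcast [1], [2]. For independent files of equal size and popularity, the optimal rate is known exactly under uncoded placement [3], [4], and within a factor of about 2 in general [5]. Approximate optimality has also been proved, by separate arguments, for nonuniform popularity [6], unequal file sizes [7], unequal caches [8], multi-level libraries [9], and requests for linear combinations of files [10]. Combinations of such features have been treated by optimizing within a class of schemes [11].

Real contents are also correlated. Yang and Gündüz [12] let each subset of files share a subfile, whose size depends only on the number of files sharing it, called its *level of commonness*. They give achievable schemes and a cut-set bound, with no guarantee on the gap. For a single level $l$, Wan et al. [13] derive a converse under uncoded placement. They attain it for distinct demands, for $l\in\{1,2,N-1,N\}$, for very small or very large caches, and for at most four distinct requests, and come within a factor of 2 of it otherwise. Hassanzadeh et al. [14] allow general joint distributions, and bound the gap to optimality for two files, and for three files with two users.

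In this paper, we ask what correlation is worth when neither the library nor the code has any symmetry. Every subset of files may share a subfile of any size. More generally, the files may be arbitrary linear functions of a uniform memoryless source. For any numbers of files and users, we prove the following.

- **Equal caches (Theorem 3).** Given any code, there is a layered scheme with the same cache capacity whose rate for *every* demand vector is at most 8 times the rate of that code, averaged over the reorderings of the vector. Linear programs therefore give the optimal worst-case and average rates within a factor of 8, the latter for any exchangeable demand distribution.
- **Unequal caches (Theorem 4).** A linear program gives the optimal worst-case rate within a factor of 10.
- **Symmetric overlaps, equal caches and uncoded placement (Theorem 5).** The converse of [13], extended to several levels, is attained for all parameters.

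To our knowledge, no constant-factor result was available for arbitrary overlaps. Cut-set bounds cannot give one, since they can be loose by a factor of order $\log^2N$ already in the model of [12] (Example 2). Nonlinear correlation and user-dependent popularity are not covered.

Several ingredients are borrowed. The coded rounds of our scheme are those of [2]. Adding cut-set bounds that involve different numbers of caches is an idea of Hachem et al. [9], whose model prescribes the levels in advance. Here the levels have to be extracted from the library. We do this with the Brascamp–Lieb inequality for finite groups [15], [16], and with a subset entropy inequality of the kind used in multilevel diversity coding [17].

*Notations:* We write $[j]=\{1,\dots,j\}$, and $\binom ji=0$ if $j<i$. For subspaces $A$ and $B$, we put $\dim(A|B)\triangleq\dim(A+B)-\dim B$. All sizes and entropies are measured in symbols of a finite field $\mathbb F$.

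## II. System Model

Let $V$ be a finite-dimensional vector space over $\mathbb F$. The server holds independent, uniformly random linear functionals $x_1,\dots,x_n$ on $V$, one for each *slot* $\tau\in[n]$. For a subspace $A$, let $W_A$ denote their restrictions to $A$, so that $H(W_A)=n\dim A$. A *linear library* consists of $N$ files $W_{V_1},\dots,W_{V_N}$, where $V_1,\dots,V_N$ are arbitrary subspaces.

The library is *overlapping* if a basis of $V$ is partitioned into blocks of $F_S\ge0$ vectors, $\emptyset\ne S\subseteq[N]$, and $V_i$ is spanned by the blocks with $i\in S$. Block $S$ is then a subfile of $nF_S$ symbols, shared exactly by the files in $S$. The *symmetric* case $F_S=F_{|S|}$ is the model of [12]. Multiple requests and inactive users can be modeled by adding sums of the $V_i$, or the zero subspace, as further files.

For an overlapping library, let $\mathcal L$ be the family of spans of unions of blocks. Otherwise, let $\mathcal L$ be the family of all subspaces. In both cases $\mathcal L$ is finite, contains $0$, $V$ and every $V_i$, and is closed under sums and intersections.

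There are $K$ users. A code consists of:

- **$K$ caching functions**, which map the library to cache contents $Z_k$ of at most $nM_k$ symbols;
- **a delivery function**, which maps the library and the demand vector $\mathbf d\in[N]^K$ to a message $X_{\mathbf d}$, whose length may depend on $\mathbf d$;
- **$K$ decoding functions**, by which user $k$ estimates file $d_k$ from $(\mathbf d,Z_k,X_{\mathbf d})$.

These functions are arbitrary. For an overlapping library, the placement is *uncoded* if each $Z_k$ is a fixed subset of the subfile symbols.

**Definition 1.** Rates $(R_{\mathbf d})$ are *achievable* with capacities $(M_k)$ if there is a sequence of codes with $n\to\infty$ such that, for every $\mathbf d$, the message has at most $nR_{\mathbf d}+o(n)$ symbols and the error probability vanishes.

The optimal worst-case rate $R^*$ is the infimum of $\max_{\mathbf d}R_{\mathbf d}$. For a demand distribution $\nu$, the optimal average rate $R^*_\nu$ is the infimum of $\mathbb E_\nu R_{\mathbf d}$. For an ordering $u=(u_1,\dots,u_K)$ of the users, let $\mathbf d^u=(d_{u_1},\dots,d_{u_K})$, and put
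$$\overline R_{\mathbf d}\triangleq\frac1{K!}\sum_uR_{\mathbf d^u}.$$
We call $\nu$ *exchangeable* if it is invariant under reorderings. Independent requests with a common popularity distribution are an example.

## III. Layered Caching and Delivery (LCD) Scheme

A *layering* $\mathbf L$ is a chain $0=L_0\subseteq L_1\subseteq\dots\subseteq L_K\subseteq L_{K+1}=V$ in $\mathcal L$. Layer $s$ has size $\ell_s=\dim(L_s|L_{s-1})$. For $s\in[K]$, each user will cache a fraction
$$p_s\triangleq\frac1{3s-2}$$
of it. For a demand vector $\mathbf d$, let $A_0=0$ and $A_k=V_{d_1}+\dots+V_{d_k}$. We define
$$m_k(\mathbf L)\triangleq\sum_{s=1}^kp_s\ell_s,\qquad \Phi(\mathbf L,\mathbf d)\triangleq\sum_{k=1}^K\dim(V_{d_k}\,|\,A_{k-1}+L_k).\tag{1}$$
For a distribution $P$ on layerings, $m_k(P)$ and $\Phi(P,\mathbf d)$ denote the averages.

**Example 1.** In an overlapping library, a layering assigns each subfile $S$ to a layer $s(S)\in[K+1]$. The quantity $\Phi$ is the total size of those subfiles $S$ that are requested by at least one of the first $s(S)-1$ users.

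### A. Placement Phase

Let $D$ be a common multiple of the numbers $3s-2$, $s\in[K]$. Label the slots by the vectors $\tau\in[D]^K$, using each label equally often. User $k$ *holds layer $s$* in slot $\tau$ if $\tau_k\le p_sD$. In that case it stores the values of $x_\tau$ on $\ell_s$ vectors that extend $L_{s-1}$ to $L_s$.

Since $p_s$ decreases with $s$, a user that holds layer $s$ knows $x_\tau$ on all of $L_s$. Each user stores $n\,m_K(\mathbf L)$ symbols. For an overlapping library we use basis vectors, so the placement is uncoded.

### B. Delivery Phase

*1) Uncoded step.* The server orders the users greedily. Having chosen $u_1,\dots,u_{k-1}$, whose requests span $A'_{k-1}$, it chooses among the remaining users a $u_k$ that maximizes
$$h_k=\dim(V_{d_{u_k}}\,|\,A'_{k-1}+L_k).$$
Then $h_1\ge\dots\ge h_K$ and $\sum_kh_k=\Phi(\mathbf L,\mathbf d^u)$. For each $k$, the server picks $h_k$ vectors that span $V_{d_{u_k}}$ modulo $A'_{k-1}+L_k$, and sends their values in all slots.

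Let $G$ be the span of all these vectors. By induction, $A'_k\subseteq G+L_k$. The requests of users chosen before step $s$ lie in $A'_{s-1}$, so the greedy rule gives, for every user $k$ and every $s\in[K]$,
$$\dim(V_{d_k}\,|\,G+L_s)\le h_s,\qquad V_{d_k}\subseteq G+L_K.\tag{2}$$

*2) Coded step.* For $j\in[h_1]$, let
$$\sigma(j)=1+|\{s\in[K-1]:h_s\ge j\}|.$$
For user $k$, build a basis of $V_{d_k}$ by extending successively through the subspaces $V_{d_k}\cap(G+L_s)$, $s=1,\dots,K$. The user already knows all values on $G+L_1$. List the other basis vectors in reverse order, and pad the list with zeros to length $h_1$.

By (2), the $j$th vector lies in $G+L_{\sigma(j)}$. Subtracting an element of $G$ from it gives a vector $v_{k,j}\in L_{\sigma(j)}$. It remains to convey $x_\tau(v_{k,j})$ to user $k$, for all $\tau$ and $j$.

This is done in $h_1$ rounds. In round $j$, let $Y_{k,\mathcal T}$ be the string of values $x_\tau(v_{k,j})$ over the slots in which exactly the users in $\mathcal T$ hold layer $\sigma(j)$. For every nonempty $\mathcal J\subseteq[K]$, the server sends
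$$\sum_{k\in\mathcal J}Y_{k,\mathcal J\setminus\{k\}}.$$
Each user in $\mathcal J$ knows all the summands but its own. Hence every user recovers its file.

### C. Achievable Rate

**Theorem 1.** *For any linear library and any distribution $P$ on layerings:*

*(a) the rates $4\max_u\Phi(P,\mathbf d^u)$ are achievable if $M_k\ge m_K(P)$ for all $k$;*

*(b) the rates $5\max_u\Phi(P,\mathbf d^u)$ are achievable if $M_k\ge m_k(P)$ for all $k$.*

*For an overlapping library, the placement is uncoded.*

*Proof.* Consider first a single layering. With $s=\sigma(j)$, round $j$ has rate
$$\sum_{i=1}^K\binom Kip_s^{\,i-1}(1-p_s)^{K-i+1}\le\frac{1-p_s}{p_s}=3(s-1).$$
Since $\sum_j(\sigma(j)-1)=\sum_{s<K}h_s$, the two steps together have rate at most $4\sum_kh_k$. This gives (a).

For (b), user $k$ stores only the layers $s\le k$. In a round with $\sigma(j)=s$, users $1,\dots,s-1$ receive their values uncoded, and the coded round is run among the others. The round then has rate at most $4(s-1)$, and the total is at most $5\sum_kh_k$.

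Now let $P$ be uniform on a list of $b$ layerings, with repetitions allowed. Grouping $b$ slots into one gives a library in $V^b$ with files $V_i^b$. Apply the scheme to the direct sum of the $b$ layerings, noting that the scheme works for any chain of subspaces. Both quantities in (1) add over direct sums, which proves the claim for rational $P$.

For general $P$, round the probabilities down to rationals and give the remainder to the layering with $L_K=0$. This does not increase any $m_k$, and changes $\Phi$ arbitrarily little. ∎

### D. Allocation of Cache Capacity

For equal capacities $M$, we choose $P$ by one of the linear programs
$$\Lambda(M)\triangleq\min_{P:\,m_K(P)\le M}\ \max_{\mathbf d}\Phi(P,\mathbf d),\tag{3}$$
$$\Lambda_\nu(M)\triangleq\min_{P:\,m_K(P)\le M}\ \mathbb E_\nu\max_u\Phi(P,\mathbf d^u).\tag{4}$$
For capacities $M_1\le\dots\le M_K$, we define $\Lambda'$ as in (3), with the constraints $m_k(P)\le M_k$, $k\in[K]$. These programs are finite, but we make no claim that they can be solved efficiently.

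## IV. Lower Bound

### A. Two Inequalities

The first lemma compares sets of caches of different sizes. It is a nested form of the inequality of Yeung and Zhang [17], and the ordering is Tillé's elimination procedure [18].

We use Shearer's inequality [19]: if a random subset $\mathcal U'$ of $\mathcal U$ contains each element with probability at least $\theta$, then $\mathbb E\,H(Z_{\mathcal U'}|T)\ge\theta H(Z_{\mathcal U}|T)$.

Given weights $w_1,\dots,w_K>0$, let $f_s$, $s\in[K]$, be the largest $f$ such that
$$\sum_k\min\{1,w_k/f\}\ge s,\tag{5}$$
and put $f_{K+1}=0$. Equality holds in (5) at $f=f_s$. The $f_s$ are nonincreasing, and $f_1=\sum_kw_k$.

**Lemma 1.** *There is a random ordering $u$ of the users with $\Pr\{u_1=k\}=w_k/f_1$ such that the sets $\mathcal U_s=\{u_1,\dots,u_s\}$ satisfy*
$$f_s\,\mathbb E\,H(Z_{\mathcal U_s}|T)\ge f_{s+1}\,\mathbb E\,H(Z_{\mathcal U_{s+1}}|T),\qquad s<K,$$
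*for all random variables $Z_1,\dots,Z_K,T$ that do not depend on $u$. If every $w_k$ equals $\mu/K$, then $f_s=\mu/s$ and $u$ is uniform.*

*Proof.* Let $\pi_s(k)=\min\{1,w_k/f_s\}$. Starting from $\mathcal U_K=[K]$, we construct sets $\mathcal U_s$ of size $s$ with $\Pr\{k\in\mathcal U_s\}=\pi_s(k)$. Given $\mathcal U_{s+1}$, delete one element, choosing $k$ with probability $1-\pi_s(k)/\pi_{s+1}(k)$.

To see that these probabilities sum to one, let $\theta=f_{s+1}/f_s$ and $\mathcal I=\{k:\pi_{s+1}(k)=1\}$. The set $\mathcal U_{s+1}$ always contains $\mathcal I$, and $\pi_s=\theta\pi_{s+1}$ outside $\mathcal I$. Hence
$$\sum_{k\in\mathcal U_{s+1}}\frac{\pi_s(k)}{\pi_{s+1}(k)}=\sum_{k\in\mathcal I}\pi_s(k)+\theta(s+1-|\mathcal I|)=\sum_k\pi_s(k)=s.$$
The inclusion probabilities of $\mathcal U_s$ are then $\pi_s$. Each element is retained with probability at least $\theta$, so Shearer's inequality gives the claim. For equal weights, every deletion is uniform. ∎

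The second lemma shows that, for a weighted objective, knowledge of a subspace is at least as good as arbitrary side information. It is a lattice form of the finite Brascamp–Lieb inequality, and the proof follows the factorization method of [15], [16]. We write $[C,C']=\{Q\in\mathcal L:C\subseteq Q\subseteq C'\}$.

**Lemma 2.** *Let $C\subseteq C'$ belong to $\mathcal L$, and let $g$ be a function on $[C,C']$ with $g(C)=0$. Suppose that $g(Q)+g(Q')\le g(Q\cap Q')+g(Q+Q')$ for all $Q,Q'$, and that $0\le g(Q')-g(Q)\le\dim(Q'|Q)$ whenever $Q\subseteq Q'$. Then, for all $f\ge0$ and all weights $a_B\ge0$, $B\in[C,C']$,*
$$\sum_Ba_Bg(B)-fg(C')\le\max_{Q\in[C,C']}\varphi(Q),\tag{6}$$
*where $\varphi(Q)=\sum_Ba_B\dim(B\cap Q|C)-f\dim(Q|C)$.*

*Proof.* We use induction on $\dim(C'|C)$ and, within it, on the number of $B\ne C$ with $a_B>0$.

*Case 1: there is at most one such $B$.* If there is none, the left side is at most $0=\varphi(C)$. If there is one, it is at most $(a_B-f)g(B)\le\max\{\varphi(C),\varphi(B)\}$.

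*Case 2: the maximum is attained at some $Q^*\notin\{C,C'\}$.* The left side of (6) is at most
$$\Big[\sum_Ba_Bg(B\cap Q^*)-fg(Q^*)\Big]+\Big[\sum_Ba_B\tilde g(B+Q^*)-f\tilde g(C')\Big],$$
where $\tilde g=g-g(Q^*)$. By induction on $[C,Q^*]$, the first bracket is at most $\varphi(Q^*)$. For $Q\supseteq Q^*$, the modular law gives
$$\dim\big((B+Q^*)\cap Q\,|\,Q^*\big)=\dim(B\cap Q)-\dim(B\cap Q^*).$$
By induction on $[Q^*,C']$, the second bracket is therefore at most $\max_{Q\in[Q^*,C']}\varphi(Q)-\varphi(Q^*)=0$.

*Case 3: neither of the above.* Take distinct $B,B'\ne C$ with positive weights. Add $t/\dim(B|C)$ to $a_B$, and subtract $t/\dim(B'|C)$ from $a_{B'}$. This changes neither $\varphi(C)$ nor $\varphi(C')$. The left side of (6) is affine in $t$, and we may assume it is nondecreasing, by swapping $B$ and $B'$ if needed.

Increase $t$ from zero until $a_{B'}$ vanishes or Case 2 first occurs. The right side stays constant up to that point. At that point (6) holds, by induction or by Case 2. Hence it holds at $t=0$. ∎

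### B. The Layered Bound

Fix weights $w_k>0$ and an arbitrary distribution $\nu$ of $\mathbf d$, which need not be exchangeable. Let
$$e_s(Q)\triangleq\mathbb E\dim(A_s\cap Q),$$
the expected amount of $Q$ that lies in the span of the first $s$ requests. Starting from $C_0=0$, choose the following members of $\mathcal L$ for $s=1,\dots,K$:

- $L_s$ maximizes $e_s(Q)-f_s\dim Q$ over $Q\supseteq C_{s-1}$;
- $C_s$ maximizes $e_s(Q)-f_{s+1}\dim Q$ over $Q\supseteq L_s$.

Since $f_{K+1}=0$, we take $C_K=V$. The $L_s$ form a layering $\mathbf L$. Put
$$\Gamma\triangleq\sum_{s=1}^K\big[f_s\dim(L_s|C_{s-1})+e_s(C_s)-e_s(L_s)\big].\tag{7}$$
Draw $u$ as in Lemma 1, independently of $\mathbf d$, and let $\mathbf d'$ be the demand vector in which user $u_k$ requests file $d_k$.

**Theorem 2.** *For any linear library, all achievable rates and capacities satisfy*
$$\mathbb E\,R_{\mathbf d'}+\sum_kw_kM_k\ \ge\ \Gamma\ \ge\ \frac12\,\mathbb E\,\Phi(\mathbf L,\mathbf d)+f_1\ell_1+\frac12\sum_{s=2}^Kf_s\ell_s.\tag{8}$$

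*Proof.* Take a sequence of codes as in Definition 1, and define
$$\Psi_s(C)=\frac1n\,\mathbb E\big[H(X_{\mathbf d'}|W_C,Z_{\mathcal U_s})+f_sH(Z_{\mathcal U_s}|W_C)\big].$$
The entropies are computed for fixed $(u,\mathbf d)$ and then averaged. By Lemma 1, and because conditioning reduces entropy,
$$\Psi_1(0)\le\mathbb E\,R_{\mathbf d'}+\sum_kw_kM_k+o(1),\qquad\Psi_s(C)\ge\Psi_{s+1}(C)\quad(s<K).\tag{9}$$

Fix $s$, and abbreviate $C=C_{s-1}$, $C'=C_s$ and $Z=Z_{\mathcal U_s}$. For $Q\in[C,C']$, let
$$g(Q)=\frac1n\,\mathbb E_u\,I(W_Q;Z|W_C)=\dim(Q|C)-\frac1n\,\mathbb E_u\,H(W_Q|W_C,Z).$$
The first expression is nondecreasing in $Q$. The entropy in the second is nondecreasing and submodular, while dimension is modular. So $g$ satisfies the hypotheses of Lemma 2.

Let $B=C+(A_s\cap C')$. The pair $(X_{\mathbf d'},Z)$ determines $W_{A_s}$ with vanishing error. By Fano's inequality,
$$I(X_{\mathbf d'};W_{C'}|W_C,Z)\ge I(X_{\mathbf d'};W_B|W_C,Z)\ge H(W_B|W_C,Z)-o(n).$$
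The subspace $B$ depends only on $\mathbf d$, and is thus independent of $u$. Therefore
$$\Psi_s(C)-\Psi_s(C')\ge\mathbb E\dim(B|C)-\big[\mathbb E\,g(B)-f_sg(C')\big]-o(1).\tag{10}$$

For $Q\in[C,C']$, the modular law gives $B\cap Q=C+(A_s\cap Q)$, so that $\mathbb E\dim(B\cap Q|C)=e_s(Q)-e_s(C)$. Apply Lemma 2 with the distribution of $B$ as weights. By the choice of $L_s$, the maximum in (6) is attained at $L_s$. The bracket in (10) is thus at most $e_s(L_s)-e_s(C)-f_s\dim(L_s|C)$, and we obtain
$$\Psi_s(C_{s-1})-\Psi_s(C_s)\ge f_s\dim(L_s|C_{s-1})+e_s(C_s)-e_s(L_s)-o(1).$$
Summing over $s$, and using (9) and $\Psi_K\ge0$, proves the first inequality in (8).

For the second, regroup (7) as $\Gamma=f_1\ell_1+\sum_{s=1}^KT_s(C_s)$, where
$$T_s(Q)=e_s(Q)-e_s(L_s)+f_{s+1}(\dim L_{s+1}-\dim Q).$$
By its choice, $C_s$ maximizes $T_s$ over $Q\supseteq L_s$. Comparing with $Q=L_s$ and $Q=L_{s+1}$ gives
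$$T_s(C_s)\ge\tfrac12f_{s+1}\ell_{s+1}+\tfrac12\big[e_s(L_{s+1})-e_s(L_s)\big].$$
Finally, $\dim(A\cap L)=\dim A-\dim(A|L)$, while $A_0=0$ and $L_{K+1}=V$. Hence
$$\begin{aligned}\sum_{s=1}^K\big[e_s(L_{s+1})-e_s(L_s)\big]&=\mathbb E\sum_{s=1}^K\big[\dim(A_s|L_s)-\dim(A_s|L_{s+1})\big]\\&=\mathbb E\sum_{s=1}^K\big[\dim(A_s|L_s)-\dim(A_{s-1}|L_s)\big]=\mathbb E\,\Phi(\mathbf L,\mathbf d).\end{aligned}$$
This proves (8). ∎

**Remark 1.** The term $f_1\ell_1$ in (8) carries no factor $1/2$. Layer 1 is cached in full, so a loss in this term would force us to enlarge the caches. The loss in the other layers is absorbed by the choice of $p_s$.

## V. Comparison of the Bounds

We can now prove the main result.

**Theorem 3.** *Consider any linear library and $K$ users with equal capacities $M$. If the rates $(R_{\mathbf d})$ are achievable, then there is a distribution $P$ on layerings such that*
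$$m_K(P)\le M\qquad\text{and}\qquad\Phi(P,\mathbf d)\le2\overline R_{\mathbf d}\quad\text{for all }\mathbf d.\tag{11}$$
*Consequently, LCD achieves the rates $(8\overline R_{\mathbf d})$ with capacity $M$. Moreover, for every exchangeable $\nu$,*
$$\tfrac12\Lambda(M)\le R^*\le4\Lambda(M),\qquad\tfrac12\Lambda_\nu(M)\le R^*_\nu\le4\Lambda_\nu(M).$$

*Proof.* There are finitely many layerings. By the minimax theorem, (11) has a solution provided that, for all nonnegative weights $(\nu_{\mathbf d})$ and $\mu$,
$$\min_{\mathbf L}\Big\{\sum_{\mathbf d}\nu_{\mathbf d}\big[\tfrac12\Phi(\mathbf L,\mathbf d)-\overline R_{\mathbf d}\big]+\mu\big[m_K(\mathbf L)-M\big]\Big\}\le0.\tag{12}$$
By continuity and scaling, we may assume that $\mu>0$ and that $(\nu_{\mathbf d})$ is a probability distribution.

Apply Theorem 2 to this distribution with $w_k=\mu/K$. The ordering is uniform, so $\mathbb E\,R_{\mathbf d'}=\mathbb E\,\overline R_{\mathbf d}$. Also $f_1=\mu p_1$, and $\frac12f_s=\frac\mu{2s}\ge\mu p_s$ for $s\ge2$. Thus (8) gives
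$$\mathbb E\,\overline R_{\mathbf d}+\mu M\ge\Gamma\ge\tfrac12\,\mathbb E\,\Phi(\mathbf L,\mathbf d)+\mu\,m_K(\mathbf L),\tag{13}$$
which proves (12).

The remaining claims follow from (11) and Theorem 1(a). Indeed, $\overline R_{\mathbf d}$ is invariant under reorderings, is at most the worst-case rate, and has the same mean as $R_{\mathbf d}$ under an exchangeable distribution. ∎

In particular, for overlapping libraries with equal caches, coded placement gains at most a factor of 8 over uncoded placement under these criteria.

**Theorem 4.** *For any linear library and any capacities $M_1\le\dots\le M_K$, the optimal worst-case rate satisfies $\frac12\Lambda'\le R^*\le5\Lambda'$.*

*Proof.* The upper bound is Theorem 1(b). For the lower bound, the same minimax argument reduces the claim to the following. For each distribution of $\mathbf d$ and all $\lambda_k>0$, we need a layering with
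$$R^*+\sum_k\lambda_kM_k\ge\tfrac12\,\mathbb E\,\Phi(\mathbf L,\mathbf d)+\sum_k\lambda_km_k(\mathbf L).\tag{14}$$
Apply Theorem 2 with $w_j=\sum_{k\ge j}\lambda_k/k$. Since the capacities are sorted,
$$\sum_jw_jM_j=\sum_k\lambda_k\frac{M_1+\dots+M_k}k\le\sum_k\lambda_kM_k.$$
Let $\lambda_{\ge s}=\sum_{k\ge s}\lambda_k$. The numbers
$$\frac s{\lambda_{\ge s}}\sum_{k\ge\max\{j,s\}}\frac{\lambda_k}k,\qquad j\in[K],$$
sum to $s$, and the $j$th is at most $\min\{1,sw_j/\lambda_{\ge s}\}$. By (5), $f_s\ge\lambda_{\ge s}/s$. The last two terms of (8) therefore add up to at least $\sum_s\lambda_{\ge s}p_s\ell_s=\sum_k\lambda_km_k(\mathbf L)$, which gives (14). ∎

For overlapping libraries, the lower bound can be written subfile by subfile. For a distribution $\nu$ on $[N]^K$, let $q_S(s)$ be the probability that at least one of $d_1,\dots,d_s$ lies in $S$.

**Corollary 1.** *For an overlapping library with equal capacities $M$, we have $R_{\rm LB}\le R^*\le8R_{\rm LB}$, where*
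$$R_{\rm LB}=\sup_{\nu,\ \mu>0}\Big\{\sum_SF_S\max_{s\in[K]}\min\Big\{q_S(s),\frac\mu s\Big\}-\mu M\Big\}.\tag{15}$$

*Proof.* Take $w_k=\mu/K$. The value $e_s(Q)$ is the sum of $F_Sq_S(s)$ over the blocks in $Q$, so the maximizations that define $L_s$ and $C_s$ separate over blocks.

Let $s^*$ be the first $s$ with $q_S(s)\ge f_{s+1}$. We may let block $S$ enter at $L_{s^*}$ if $q_S(s^*)\ge\mu/s^*$, and at $C_{s^*}$ otherwise. It then contributes $F_S\min\{q_S(s^*),\mu/s^*\}$ to (7). This minimum is at least $q_S(s)$ for $s<s^*$, and at least $\mu/s$ for $s>s^*$. Hence $\Gamma$ equals the sum in (15), and $R_{\rm LB}\le R^*$.

By definition, $R_{\rm LB}+\mu M\ge\Gamma$ for all $\nu$ and $\mu$. So (13) holds with $R_{\rm LB}$ in place of $\overline R_{\mathbf d}$, and the minimax argument gives $\Lambda(M)\le2R_{\rm LB}$. Theorem 1(a) completes the proof. ∎

**Example 2.** A cut-set bound with $s$ caches and $b$ messages states that $bR^*+sM$ is at least the joint size of any $sb$ or fewer files. The bound in [12] is of this form.

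Take a symmetric library with $N=K=4^J$. For $j\in[J]$, let the subfiles with level of commonness $N/4^j$ have total size $2^j$, in suitable units, and let the other levels be empty. Each file contains $2^{-j}$ units from the $j$th of these levels. Any $a$ files therefore have joint size at most $\sum_j\min\{2^j,a2^{-j}\}\le4\sqrt a$. At $M=J/4$, no cut-set bound exceeds
$$\max_{s,b}\frac{4\sqrt{sb}-sM}b\le\frac4M=\frac{16}J.$$

In (15), take independent uniform requests, $\mu=1$, and $s=2^j$ for the $j$th level. Then $q_S(s)=1-(1-4^{-j})^{2^j}\ge\frac34\,2^{-j}$, so $R^*\ge3J/4-J/4=J/2$. The cut-set bounds are thus loose by a factor of at least $J^2/32$.

## VI. Symmetric Overlaps under Uncoded Placement

For the symmetric model with equal caches, we now give a delivery scheme that is exactly optimal under uncoded placement. For $l=1$, it is the signed form [10] of the scheme of [3]. Let $a$ be the number of distinct files requested, and define
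$$c_{l,t}(a)\triangleq\binom Kt^{-1}\sum_{j=1}^a\binom{N-j}{l-1}\binom{K-j}t,\qquad l\in[N],\ 0\le t\le K.$$

*1) Placement phase.* Fix $l$ and $t$. As in [1], [12], split each subfile with $|S|=l$ into equal parts indexed by the $t$-sets $\mathcal T\subseteq[K]$. User $k$ stores the parts with $k\in\mathcal T$. By grouping symbols, we may assume $|\mathbb F|\ge N$. We describe the delivery for one symbol of each part.

*2) Delivery phase.* Let $\rho=N-l+1$, and let $\mathcal P_i$ be the space of homogeneous polynomials of degree $i$ in $\rho$ variables. Using a Vandermonde matrix, choose $\alpha_1,\dots,\alpha_N\in\mathcal P_1$ such that any $\rho$ of them are linearly independent.

The products $\alpha_S=\prod_{i\in S}\alpha_i$, $|S|=l$, form a basis of $\mathcal P_l$, a classical fact in interpolation [20]. Indeed, the $\rho-1$ forms outside $S$ have a common zero other than the origin, and $\alpha_S$ is the only product that does not vanish there. The products are thus independent, and $\dim\mathcal P_l=\binom Nl$.

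Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\mathbb F^K$, and let $\mathbf e_{\mathcal T}$ be the wedge product over $\mathcal T$ in increasing order. Define a linear functional $\omega$ on $\mathcal P_l\otimes\bigwedge^t\mathbb F^K$ by letting $\omega(\alpha_S\otimes\mathbf e_{\mathcal T})$ be part $\mathcal T$ of subfile $S$. Let $\alpha:\mathbb F^K\to\mathcal P_1$ be the linear map with $\alpha(\mathbf e_k)=\alpha_{d_k}$. The Koszul differential
$$\partial(\phi\otimes b_0\wedge\dots\wedge b_r)=\sum_{i=0}^r(-1)^i\,\phi\,\alpha(b_i)\otimes\bigwedge_{j\ne i}b_j$$
satisfies $\partial^2=0$. The server sends the values of $\omega$ on a basis of
$$I=\partial\Big(\mathcal P_{l-1}\otimes{\textstyle\bigwedge^{t+1}}\mathbb F^K\Big).$$

**Theorem 5.** *For a symmetric library with equal capacities $M$, the optimal worst-case rate under uncoded placement is the minimum of*
$$\sum_{l,t}F_l\,y_{l,t}\,c_{l,t}(a),\qquad a=\min\{N,K\},\tag{16}$$
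*over $y_{l,t}\ge0$ such that $\sum_ty_{l,t}=1$ for each $l$ and $\sum_{l,t}\binom NlF_l\,y_{l,t}\,t/K\le M$. For independent uniform requests, the optimal average rate under uncoded placement is given by the same program, with (16) averaged over the number $a$ of distinct requests.*

*Proof.* Let $d_k\in S$ and $k\notin\mathcal T$. The element $\partial(\alpha_{S\setminus\{d_k\}}\otimes\mathbf e_k\wedge\mathbf e_{\mathcal T})$ of $I$ equals $\alpha_S\otimes\mathbf e_{\mathcal T}$ plus terms in $\mathcal P_l\otimes\mathbf e_{\mathcal T'}$ with $k\in\mathcal T'$. User $k$ knows $\omega$ on those terms, so it recovers every part it needs.

To bound $\dim I$, let $r=\min\{a,\rho\}$ be the rank of $\alpha$. Choose bases $b_1,\dots,b_K$ of $\mathbb F^K$ and $z_1,\dots,z_\rho$ of $\mathcal P_1$ such that $\alpha(b_j)=z_j$ for $j\le r$, and $\alpha(b_j)=0$ for $j>r$. Then $I$ is spanned by the elements $\partial(\phi\otimes b_{\mathcal J})$, where $\phi$ is a monomial in the $z_i$, $|\mathcal J|=t+1$, and $j=\min\mathcal J\le r$.

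Suppose that $\phi=z_i\phi'$ with $i<j$. The identity $\partial^2(\phi'\otimes b_i\wedge b_{\mathcal J})=0$ expresses $\partial(\phi\otimes b_{\mathcal J})$ through spanning elements whose index sets have minimum $i$. By induction on $j$, only monomials in $z_j,\dots,z_\rho$ are needed.

There are $\binom{N-j}{l-1}$ such monomials, and $\binom{K-j}t$ sets $\mathcal J$ with minimum $j$. Hence $\dim I\le\binom Ktc_{l,t}(a)$. Using parameter $t$ on a fraction $y_{l,t}$ of each subfile of level $l$ achieves the sum in (16) for every $a$ at once. This sum is nondecreasing in $a$.

The converse is the argument of [3], [4], [13], applied to all levels together. Choose users $u_1,\dots,u_a$ that request distinct files $i_1,\dots,i_a$. The chain rule and Fano's inequality give
$$nR_{\mathbf d}\ge\sum_{j=1}^aH\big(W_{V_{i_j}}\,\big|\,Z_{u_1},\dots,Z_{u_j},W_{V_{i_1}},\dots,W_{V_{i_{j-1}}}\big)-o(n).$$
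Under uncoded placement, each term counts the symbols of file $i_j$ that are absent from the conditioning. Average over all relabelings of the users and of the files. A symbol of level $l$ that is stored by exactly $t$ users is counted in term $j$ with probability
$$\binom{N-j}{l-1}\binom{K-j}t\Big/\Big[\binom Nl\binom Kt\Big].$$
Let $y_{l,t}$ be the fraction of the level-$l$ symbols that are stored by exactly $t$ users. These fractions satisfy the stated constraints, and the averaged bound is the sum in (16). This proves both converses. ∎

## VII. Conclusions

We have determined the delivery rate of every linear library, and in particular of every pattern of overlaps, within a universal constant. The factor is 8 for equal caches, under worst-case or exchangeable demands, and 10 for unequal caches under worst-case demands. In the bound (15), the role of the level of commonness is taken by the number of users $s$ at which the probability that a subfile is requested crosses $\mu/s$. For symmetric overlaps and equal caches, we have also found the exact worst-case and uniform-average trade-offs under uncoded placement.

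Both the layered scheme and the lower bound use the fact that the information shared by two subspaces is their intersection. Whether a constant-factor characterization exists for nonlinearly correlated sources is left open.
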